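# A Short Convergence Proof for Flexible Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning controller that borrows knowledge from earlier experiments should still end up solving its own control problem. Flexible policy iteration (FPI), proposed by Gao, Si, Wen, Li and Huang for tuning a robotic knee, adds such knowledge to the stage cost with a vanishing weight. Their main theorem states that the values and policies converge to the optimal ones. We prove it from the policy improvement inequality by letting the weight vanish first and then summing along a trajectory. The argument needs no limit policy, no family of perturbed optimal control problems, and no uniqueness theorem for the Bellman equation. Their approximation error bound follows from a one-line recursion, with the same constants. Some hypotheses of the original theorem are only implicit. We state them, and show by two examples that they cannot simply be omitted.

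## I. Introduction

A powered knee prosthesis has to be tuned to its wearer from few gait cycles and without a model. Gao *et al.* [1] designed FPI for this task. It is policy iteration in which a supplemental value, learned elsewhere, is added to the stage cost and gradually withdrawn. The central guarantee is convergence to the optimum of the original problem [1, Theorem 4]. A companion result bounds the effect of approximation errors [1, Theorem 5].

*Related Approaches.* Policy iteration goes back to Howard [2], and Liu and Wei [3] studied it for undiscounted nonlinear systems. For a fixed stage cost, the usual proof has three stages: the values decrease, their limit solves the Bellman equation, and that equation has only one solution.

Heydari [4] follows this route using a limit policy and an optimal policy. Bertsekas [5] needs neither, and derives uniqueness from nearly optimal terminating policies and the minimality of the optimal cost among nonnegative solutions. Granzotto *et al.* [6] instead bound the error along an optimal trajectory, which they assume to exist, and conclude with a stability estimate that also gives rates. These three results do not cover a stage cost that changes between iterations.

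*Using Prior Information.* The closest predecessor of FPI is the perturbed policy iteration of Bertsekas [7, Sec. 4.2], which adds a vanishing multiple of a "forcing function" to the cost. His theory works in general spaces and concerns the optimum over a restricted class of stable policies. It develops the optimal costs of the perturbed problems, their Bellman equations, their limit, and a uniqueness theorem for that limit [7, Props. 3.1–3.4].

*Problem Challenges.* The proof in [1] also follows the three-stage route. It takes for granted that the policies converge, that the limit passes through the minimization, and that a solution of the Bellman equation is the optimal cost. A direct comparison with a good trajectory meets a different obstacle: the supplemental value need not be summable along a trajectory of finite cost.

*Contributions and Significance.* This paper offers the following.

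- First, we prove the convergence theorem directly. Taking the limit in a one-step inequality removes the supplemental value before any sum is formed. Summing the resulting inequality bounds the limit above by the optimal cost, and the opposite bound holds by definition.
- Second, we reduce the approximation error bound to the iteration of an affine map of the real line.
- Third, we show that the theorem is false if controllability means only that any state can be steered to any other and nothing further is assumed. We also show that its assertion about policies can fail for discontinuous dynamics.

The tools are classical. Lemma 1 adapts the improvement inequality [5, (19)] to a decreasing cost, and summation along a comparison trajectory appears in [4, Lemma 2] and [5, Prop. 1]. The simplification lies in applying that summation straight to the limit of the iterates, which makes the intermediate results above unnecessary. No result of the cited papers is used in our proofs.

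Sections II and III describe the problem and the algorithm. Section IV contains the proofs, Section V the examples, and Section VI the conclusion.

## II. The Controlled System

Let $\mathcal X\subset\mathbb R^{N_x}$ and $\mathcal U\subset\mathbb R^{N_u}$ be compact sets containing the origin, and let $\mathcal D=\mathcal X\times\mathcal U$. A map $F:\mathcal D\to\mathcal X$ defines the system

$$x_{k+1}=F(x_k,u_k),\qquad k=0,1,2,\ldots \tag{1}$$

For the knee, $x_k$ holds the gait errors in cycle $k$ and $u_k$ is a change of the impedance parameters. A *trajectory* is a sequence $(x_k,u_k)$ in $\mathcal D$ satisfying (1). Its *cost* is $\sum_{k\ge0}U(x_k,u_k)$, where $U$ is the stage cost, written $\check U$ in [1].

**Assumption 1.** The system is controllable, $F(0,0)=0$, and policies vanish at the origin. The stage cost $U$ is positive definite, that is, continuous, zero at $(0,0)$ and positive elsewhere.

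By compactness, for each $\delta>0$ there is $c_\delta>0$ such that $U(x,u)\ge c_\delta$ whenever $|x|\ge\delta$. Hence

$$x_k\to0\quad\text{on every trajectory of finite cost.} \tag{2}$$

Let $V^*(x)$ be the infimum of the costs of trajectories starting at $x$, and put

$$Q^*=U+V^*\circ F. \tag{3}$$

By (2), admitting only trajectories that converge to the origin would give the same infimum. Separating the first input from the rest gives $V^*(x)=\inf_uQ^*(x,u)$. Thus $V^*$ solves the Bellman equation

$$V(x)=\inf_{u\in\mathcal U}\{U(x,u)+V(F(x,u))\}. \tag{4}$$

As in [1], we write $h^*(x)=\arg\min_uQ^*(x,u)$. This notation presupposes a unique minimizer. Theorem 1 also covers ties.

## III. Flexible Policy Iteration

### A. Iteration with a Supplemental Value

The algorithm uses a supplemental value $\mathcal V$ and weights $\alpha_i$.

**Assumption 2.** The weights satisfy $1>\alpha_0>\alpha_1>\cdots$ and $\alpha_i\to0$. The function $\mathcal V$ is finite, zero at the origin and positive elsewhere.

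Put $U^{(i)}(x,u)=U(x,u)+\alpha_i\mathcal V(x)$. Starting from a policy $h^{(0)}$, FPI alternates two steps [1, (15), (18)].

*Policy Evaluation.* Along the trajectory with $x_0=x$ and $u_k=h^{(i)}(x_k)$, set

$$V^{(i)}(x)=\sum_{k\ge0}U^{(i)}(x_k,u_k),\qquad Q^{(i)}=U^{(i)}+V^{(i)}\circ F. \tag{5}$$

*Policy Improvement.* Choose

$$h^{(i+1)}(x)\in\arg\min_{u\in\mathcal U}Q^{(i)}(x,u). \tag{6}$$

As in [1], we consider sequences for which (6) can be carried out. Ties may be broken arbitrarily. Directly from the definitions,

$$V^{(i)}(x)=Q^{(i)}(x,h^{(i)}(x)),\qquad V^{(i)}\ge V^*,\qquad Q^{(i)}\ge Q^*. \tag{7}$$

**Assumption 3.** The policy $h^{(0)}$ is admissible: it is continuous and stabilizing, $h^{(0)}(0)=0$, and $V^{(0)}$ is finite.

In particular, $V^{(0)}(0)=0$.

### B. Making the Hypotheses Precise

Assumptions 1–3 are those of [1]. That paper leaves "controllable" undefined, uses $V^{(0)}$ as a Lyapunov function, and treats the Bellman equation as defining the optimal value. These three usages have the following precise forms.

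- **(A)** *The system is locally controllable.* For every $\varepsilon>0$, all states sufficiently near the origin can be steered to it in finitely many steps at cost at most $\varepsilon$. This is the controllability condition of [5, Prop. 5].
- **(B)** *The initial value is continuous at the origin.* That is, $V^{(0)}(x)\to0$ as $x\to0$. The Lyapunov argument in [1, Theorem 1] requires this, and [4] builds it into admissibility.
- **(C)** *The Bellman equation determines its solution.* Equation (4) has only one finite nonnegative solution with $V(0)=0$. The statement and proof of [1, Theorem 4] presuppose this.

Any one of the three suffices. With none of them the theorem is false, as Example 1 shows.

## IV. Convergence Properties of FPI

**Lemma 1.** *Under Assumptions 1–3, for all $i$ and $x$,*

$$V^{(i+1)}(x)\le\min_uQ^{(i)}(x,u)\le V^{(i)}(x). \tag{8}$$

*Proof.* Call the middle term $m(x)$. The choice $u=h^{(i)}(x)$ gives $m\le V^{(i)}$. Along a trajectory of $h^{(i+1)}$ we therefore have

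$$m(x_k)=U^{(i)}(x_k,u_k)+V^{(i)}(x_{k+1})\ge U^{(i+1)}(x_k,u_k)+m(x_{k+1}).$$

Iterating and using $m\ge0$ gives $m(x_0)\ge V^{(i+1)}(x_0)$. ∎

**Theorem 1** (cf. [1, Theorem 4]). *Let Assumptions 1–3 hold, with any one of (A), (B), (C).*

*(a) The sequence $Q^{(i)}$ decreases to $Q^*$ at every point of $\mathcal D$.*

*(b) If $F$ is continuous, every cluster point of $h^{(i)}(x)$ minimizes $Q^*(x,\cdot)$. In particular, $h^{(i)}(x)\to h^*(x)$ wherever the minimizer is unique.*

*Proof.* (a) By (7) and (8), $V^{(i)}$ decreases to a function $W$ with $V^*\le W\le V^{(0)}$. By (5), $Q^{(i)}$ decreases to $U+W\circ F$. It remains to show that $W\le V^*$.

Letting $i\to\infty$ in $V^{(i+1)}(x)\le Q^{(i)}(x,u)$ gives $W(x)\le U(x,u)+W(F(x,u))$. Hence, along every trajectory,

$$W(x_0)\le\sum_{k<n}U(x_k,u_k)+W(x_n). \tag{9}$$

Under (A) or (B), we have $W(x)\to0$ as $x\to0$. For (A), apply (9) with $x_n=0$ and use $W(0)=0$. For (B), use $W\le V^{(0)}$. By (2), the last term of (9) thus tends to zero on every trajectory of finite cost. So $W(x_0)$ is at most the cost of any trajectory from $x_0$, which says that $W\le V^*$.

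Under (C), take the infimum over $i$ in (8) and exchange it with the infimum over $u$. This shows that $W$ solves (4), as $V^*$ does. Both lie between $0$ and $V^{(0)}$, so (C) makes them equal.

(b) Let $u_0$ be a cluster point of $h^{(i)}(x)$. Since $\mathcal D^{\mathbb N}$ is compact and metrizable, a subsequence of the trajectories of $h^{(i)}$ from $x$ converges termwise to a sequence $(x_k,u_k)$ beginning with $(x,u_0)$. This sequence is a trajectory because $F$ is continuous. Fatou's lemma and $U\le U^{(i)}$ give

$$Q^*(x,u_0)\le\sum_{k\ge0}U(x_k,u_k)\le\lim_iV^{(i)}(x)=V^*(x).$$

Thus $u_0$ is a minimizer. A sequence in the compact set $\mathcal U$ with only one cluster point converges. ∎

*Remark 1.* Conditions (A) and (B) serve only to give $W(x_n)\to0$ on trajectories of finite cost. That property is also necessary for $W=V^*$, since $V^*(x_n)$ is bounded by the tail of a convergent series. Even for discontinuous $F$, the policies become optimal in cost: the cost of $h^{(i)}$ lies between $V^*$ and $V^{(i)}$.

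*Remark 2.* Stability of the iterates was not needed, but it follows from Lemma 1. Every trajectory of $h^{(i)}$ costs at most $V^{(0)}(x_0)$, so it converges to the origin by (2). Under (B), all $x_0$ near the origin satisfy $V^{(0)}(x_0)<c_\delta$, which forces $|x_k|<\delta$ for all $k$ and $i$. Each closed loop is then asymptotically stable. We neither use nor claim continuity of $h^{(i)}$ for $i\ge1$.

We turn to the approximation model of [1]. Now $h^{(i+1)}(x)$ minimizes an approximation $\hat Q^{(i)}(x,\cdot)$, while $Q^{(i)}$ is still the exact value (5) of $h^{(i)}$. Thus (7) remains valid. Set $\bar Q^{(0)}=Q^{(0)}$ and

$$\bar Q^{(i+1)}(x,u)=U(x,u)+\min_v\hat Q^{(i)}(F(x,u),v).$$

The errors are described by constants $0<\xi\le1\le\eta$ such that

$$\xi Q^{(i)}\le\hat Q^{(i)}\le\eta\bar Q^{(i)}\qquad\text{for all } i. \tag{10}$$

**Assumption 4.** There is $0<\gamma<\infty$ with $V^*\circ F\le\gamma U$ on $\mathcal D$.

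**Theorem 2** ([1, Theorem 5]). *Let Assumptions 1–4 and (10) hold. Suppose that $Q^{(0)}\le\beta Q^*$ with $1\le\beta<\infty$, and that $\eta<(\gamma+1)/\gamma$. Put*

$$q=\frac{\eta\gamma}{1+\gamma}<1,\qquad c=\frac{\eta}{1+\gamma-\eta\gamma}.$$

*Then, for every $i$,*

$$\xi Q^*\le\hat Q^{(i)}\le\big[\eta\beta q^i+(1-q^i)c\big]Q^*. \tag{11}$$

*Consequently, $\xi Q^*\le\liminf_i\hat Q^{(i)}\le\limsup_i\hat Q^{(i)}\le cQ^*$.*

*Proof.* The lower bound follows from (7) and (10). By (3), Assumption 4 says that $\eta\,V^*\circ F\le qQ^*$. So if $\hat Q^{(i)}\le PQ^*$ with $P\ge1$, then

$$\hat Q^{(i+1)}\le\eta(U+P\,V^*\circ F)=\eta Q^*+(P-1)\,\eta\,V^*\circ F\le[\eta+q(P-1)]\,Q^*.$$

The map $P\mapsto\eta+q(P-1)$ preserves $[1,\infty)$, has slope $q$ and fixes $c$. Since $\hat Q^{(0)}\le\eta\beta Q^*$, we may start it at $\eta\beta$. Its $i$th iterate is then $c+q^i(\eta\beta-c)$, the coefficient in (11). ∎

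*Remark 3.* Theorem 2 needs none of (A)–(C) and no continuity. The hypotheses do not force $\hat Q^{(i)}$ to converge, so we state the limit bounds with $\liminf$ and $\limsup$. Assumption 4 and the geometric estimate behind (11) come from Lincoln and Rantzer [8], and Liu and Wei [9] treated multiplicative errors in this way. Our proof rearranges that estimate so that the closed-form coefficient need not be carried through the induction.

## V. Two Examples

These examples explain the hypotheses of Theorem 1 and play no part in its proof. Both use $U(x,u)=|x|^2+|u|^2$, $\mathcal V(x)=|x|^2$, $h^{(0)}=0$, and any weights allowed by Assumption 2.

### A. Reachability Does Not Ensure Optimal Values

Policy iteration can stall when there is a cycle of zero cost [5, Example 3]. It can also stall with a positive definite quadratic cost and continuous dynamics.

**Example 1.** Let $\mathcal X$ be the closed unit disc. Let $\theta(x)\in[0,\pi]$ be the unsigned angle between $x$ and $(1,0)$, with $\theta(0)=0$. Inputs are pairs $u=(s,v)\in[-4,4]\times\mathcal X$. Put

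$$\rho=\min\Big\{\sqrt{\theta(x)},\ \max\big(|x|-|s|,\ |x|/2\big)\Big\},$$

and let $G(x,s)$ be the point with radius $\rho$ and polar angle $\theta(x)-\rho^2$. Define

$$F(x,u)=(1-\lambda)G(x,s)+\lambda v,\qquad\lambda=\max(|s|-3,\,0).$$

The map $F$ is continuous, because $\theta$ is continuous away from the origin and $\rho\le|x|$. With $s=4$, any state can be sent to any other in one step.

Let $L(x)=|x|^2+\theta(x)$. Then

$$L(G(x,s))=\theta(x)=L(x)-|x|^2. \tag{12}$$

This is immediate if $\rho>0$. If $\rho=0$, then $\theta(x)=0$ and both sides vanish.

Under zero input the radius never grows. From $x\ne0$, it stays fixed while the angle falls by $|x|^2$ per step, until the angle is at most $|x|^2$. The origin is then reached within two steps. By (12), $\sum_k|x_k|^2=L(x_0)$. So the zero policy is admissible, and $h^{(i)}=0$ implies $V^{(i)}=(1+\alpha_i)L$.

In that case (12) gives $Q^{(i)}(x,u)=V^{(i)}(x)+|u|^2$ for $|s|\le3$. For $|s|>3$,

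$$Q^{(i)}(x,u)>(1+\alpha_i)|x|^2+9>V^{(i)}(x),$$

since $(1+\alpha_i)\theta(x)<2\pi<9$. The unique minimizer is therefore $u=0$. By induction, $h^{(i)}=0$ and $Q^{(i)}(x,u)\ge L(x)$ for all $i$, $x$ and $u$.

However, the admissible policy $u=(|x|/2,0)$ at least halves the radius at each step. Hence

$$\inf_uQ^*(x,u)=V^*(x)\le\tfrac54|x|^2\sum_{k\ge0}4^{-k}=\tfrac53|x|^2.$$

At $x=(-1,0)$ we have $L(x)=1+\pi>5/3$, so $Q^{(i)}$ does not converge to $Q^*$.

### B. Optimal Values Do Not Ensure an Optimal Limit Policy

**Example 2.** Let $\mathcal X=\mathcal U=[-1,1]$, let $F(x,u)=0$ for $x\ne1$, and let

$$F(1,u)=\begin{cases}1/\sqrt2,&u\le1/2,\\ 1-u,&u>1/2.\end{cases}$$

Every trajectory reaches the origin within two steps, and (A), (B) and (C) all hold. For $x\ne1$ we have $V^*(x)=x^2$ and $V^{(i)}(x)=a_ix^2$, where $a_i=1+\alpha_i>1$.

The function $Q^*(1,u)$ equals $\frac32+u^2$ for $u\le\frac12$ and $\frac32+2(u-\frac12)^2$ for $u>\frac12$. Its unique minimizer is $h^*(1)=0$.

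On the other hand, $Q^{(i)}(1,u)-a_i=u^2+a_iF(1,u)^2$. This is at least $a_i/2$ for $u\le\frac12$. For $u>\frac12$ it has the smaller minimum $a_i/(1+a_i)$, attained only at $u=a_i/(1+a_i)$. Thus $h^{(i)}(1)\to\frac12\ne h^*(1)$, and continuity of $F$ cannot be dropped from Theorem 1(b).

## VI. Conclusion

The values of FPI converge because the policy improvement inequality survives in the limit while the supplemental value does not. Summing the limiting inequality identifies the optimal cost, and compactness then gives convergence of the policies. The approximation bound comes from a scalar affine recursion. The convergence theorem of [1] holds under each of the three precise readings in Section III-B, with continuous dynamics for its assertion about policies. The examples show that neither qualification can simply be removed.
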